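\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\wh}{\widehat}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\renewcommand{\d}{\,\mathrm{d}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{Forecasting Is the Hardest Imputation:\\ Entrywise Domination and Worst-Case Masks for Polynomial Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of flow-based time series generation treats forecasting and imputation as one problem. A mask hides $N_y$ of $N$ time steps, and generalization is analyzed through a least-squares polynomial of order $n$ fitted to the rest. We ask which mask makes the mean squared error of this predictor largest. Sharp Remez inequalities control only one eigenvalue of the error covariance, whereas the error depends on all of them. We obtain three results.
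\begin{itemize}
\item {\bf Domination.} In continuous time, for every order and every measurable mask, each entry of the error covariance in the Legendre basis is bounded in absolute value by the same entry for forecasting. The extremal Cholesky factor is an exponential of the HiPPO matrix. The sharp $L^2$ Remez inequality on an interval is a corollary.
\item {\bf Exactness.} On the grid, forecasting and its mirror image are the only worst masks when $N_y\le N/2$ and $2\le n\le c\sqrt{N/N_y}\log(2N_y)$. Up to the constant $c$, this covers every order at which the variance of the forecast stays below that of the noise.
\item {\bf Higher orders.} At every order, no imputed value has larger variance than a forecast made $N_y+1$ steps ahead.
\end{itemize}
\end{abstract}

\section{Introduction}

Generative models for time series are commonly conditioned through a mask. Hiding the last steps of a window gives forecasting, and hiding steps elsewhere gives imputation. One model then serves both tasks, so a guarantee for it should hold for whichever mask is presented.

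Long, Song and Yang~\cite{lsy25} give such a guarantee for flow matching with polynomial regularization. Their network is chosen to imitate the predictor
\begin{align*}
\wh F(f_x)=M(\I_y)P\,(M(\I_x)P)^\dagger f_x,
\end{align*}
which fits a polynomial on the observed indices $\I_x$ and evaluates it on the hidden indices $\I_y$. Apart from an arbitrarily small approximation term, their generalization bound is a bound on the mean squared error of $\wh F$. It allows any mask, but it multiplies the noise by $\exp(O(nN))$ and does not distinguish one mask from another. This raises a question.
\begin{center}
{\it Among all masks of a given size, is forecasting the hardest one for $\wh F$?}
\end{center}

There are reasons for doubt. The most influential samples of a polynomial fit lie at both ends of the window, and forecasting removes only one end. In fact, it does not maximize the total leverage removed (Remark~\ref{rem:majorization}). An irregular mask can also make the orthogonal polynomials of the observed set oscillate with the degree in a complicated way.

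We show that the answer is yes, without restriction in continuous time and in a wide range of orders on the grid. Let $V(\I_y)$ be the factor by which $\wh F$ amplifies the noise variance, and let $\kappa:=n^2N_y/N$.
\begin{itemize}
\item {\it Domination.} Expand the orthonormal polynomials of a measurable set $X\subset[0,1]$ in the Legendre basis. Theorem~\ref{thm:main_1} says that every coefficient is largest in absolute value for $X=[0,|X|]$. Hence forecasting maximizes every moment of the squared error caused by noise, the variance of every fitted coefficient, and the operator norm of the predictor.
\item {\it Exactness.} Theorem~\ref{thm:main_2} identifies the maximizers of $V$ on the grid when $\sqrt\kappa\le c\log(2N_y)$. In this range it replaces $\exp(O(nN))$ by $3\kappa e^{5\sqrt\kappa}$ for all masks.
\item {\it Higher orders.} Theorem~\ref{thm:main_3} compares any mask with forecasting at every order. It also shows that forecasting has variance above the noise level once $\sqrt\kappa\ge3\log(2N_y)$.
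\end{itemize}
We do not prove exact extremality on the grid outside the range of Theorem~\ref{thm:main_2}.

\paragraph{Roadmap.} Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:preli} fixes the setting. Sections~\ref{sec:dom}, \ref{sec:exact} and~\ref{sec:high} contain the three main theorems. Section~\ref{sec:conclusion} states what remains open. The longer proofs are in the appendix.

\section{Related Work}\label{sec:related}

Three lines of work are close to ours.

{\bf Remez Inequalities and Concentration.}
Remez~\cite{r36} showed that an end interval is the worst set to remove for the supremum norm of a polynomial. Integral versions with non-sharp constants appear in~\cite{emn92}. The closest result to ours is due to Abreu and Speckbacher~\cite{as26}. They proved the Donoho--Stark conjecture and solved the $L^2$ concentration problem for the classical orthogonal polynomials, by a second variation around an extremal function. Gorbachev and Tikhonov~\cite{gt26} extended that method to $L^p$ on the circle, and Zelent~\cite{z26} proved stability in the Paley--Wiener space. For sums of eigenvalues, Nicola, Riccardi and Tilli~\cite{nrt26} study the existence of extremal sets.

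In our setting the concentration problem concerns $\|Q\|$, where $Q$ is the error covariance. We bound each entry of $Q$ sharply, by an argument that needs no extremal function. The resulting bound on $\|Q\|$ is the Legendre case of the problem solved in~\cite{as26}, and we claim only a new proof of it. Moving zeros together with the components of a set, as we do for Theorem~\ref{thm:main_3}, goes back to P\'olya~\cite{p28}. Dilations of sets are used for Remez-type estimates in~\cite{nsv03}.

{\bf Polynomial Memory.}
Gu, Dao, Ermon, Rudra and R\'e~\cite{gde20} showed that Legendre coefficients on a growing interval obey a linear differential equation, whose matrix is known as HiPPO-LegS. The identity in Theorem~\ref{thm:main_1} is an integrated form of their equation. Our contribution is the inequality: the same matrix dominates the dynamics of an arbitrary set.

{\bf Extrapolation and Design.}
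Demanet and Townsend~\cite{dt19} analyze least-squares extrapolation from a complete equispaced grid. Ostrovskii~\cite[Proposition C.2]{o24} gives the limiting variance of one-step polynomial prediction. Classical design theory~\cite{g58,h65} seeks the best observation points for such problems. We seek the worst subset of a grid, which means maximizing a convex design criterion.

\section{Preliminary}\label{sec:preli}

Section~\ref{sec:notation} lists notation. Section~\ref{sec:problem} defines the problem on the grid, and Section~\ref{sec:cont} defines it in continuous time.

\subsection{Notations}\label{sec:notation}

We write $[N]:=\{1,\dots,N\}$. For a set, $|\cdot|$ is its cardinality or Lebesgue measure. For a matrix, $|\cdot|$ and $\le$ are entrywise. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\dagger$ denotes the pseudoinverse. A polynomial has order $n$ if its degree is less than $n$. We always assume $n\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line.

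\subsection{Problem Definition: Masks on the Grid}\label{sec:problem}

\begin{definition}[Predictor and noise gain]\label{def:V}
Let $N=N_x+N_y$ with $N_y\ge1$ and $N_x\ge n$. A mask is a set $\I_y\subset[N]$ of size $N_y$, and $\I_x$ is its complement. Let $M(\I)$ be the matrix that selects the coordinates in $\I$. Let the columns of $P\in\R^{N\times n}$ be a basis of the polynomials of order $n$ on $[N]$. We set
\begin{align*}
W:=M(\I_y)P\,(M(\I_x)P)^\dagger,\qquad \wh F(f_x):=Wf_x,\qquad V(\I_y):=\|W\|_F^2 .
\end{align*}
The forecasting mask is $\I_y^*:=\{N_x+1,\dots,N\}$.
\end{definition}

Since $M(\I_x)P$ has full column rank, $W$ does not depend on the basis. The next lemma shows that $V$ governs the error in the data model of~\cite{lsy25}. For polynomial signals it determines the error exactly.

\begin{lemma}\label{lem:risk}
Let $f=g+\xi$ with $g\in\R^N$ and $\xi\sim\mathcal N(0,vI_N)$. Put $f_x:=M(\I_x)f$, $f_y:=M(\I_y)f$ and $\eta:=\|g-PP^\dagger g\|_2$. Then
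\begin{align*}
0\le\E[\|\wh F(f_x)-f_y\|_2^2]-v(N_y+V(\I_y))\le(1+V(\I_y))\,\eta^2 .
\end{align*}
\end{lemma}
\begin{proof}
The error is $Ef$, where $E:=WM(\I_x)-M(\I_y)$ satisfies $EP=0$ and $EE^\top=WW^\top+I$. So the middle expression equals $\|E(g-PP^\dagger g)\|_2^2$, and $\|E\|^2\le1+V(\I_y)$.
\end{proof}

\subsection{Masks in Continuous Time}\label{sec:cont}

Let $\ell_j$ be the Legendre polynomial with $\ell_j(1)=1$. The functions $\psi_j(x):=\sqrt{2j+1}\,\ell_j(2x-1)$ are orthonormal on $[0,1]$. We write $\psi:=(\psi_0,\dots,\psi_{n-1})^\top$ and $K(x):=\|\psi(x)\|_2^2$.

\begin{definition}[Continuous mask]\label{def:cont}
Let $Y\subset[0,1]$ have measure $\epsilon\in(0,1)$, and put $X:=[0,1]\setminus Y$, $\theta:=1-\epsilon$ and $\kappa:=n^2\epsilon$. Let $\phi=(\phi_0,\dots,\phi_{n-1})^\top$ be the orthonormal polynomials of Lebesgue measure on $X$, with positive leading coefficients. Define the lower triangular matrix $L(Y)$ by $\phi=L(Y)\psi$, and set
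\begin{align*}
\Sigma(Y):=\int_Y\phi\phi^\top,\qquad B(Y):=\int_Y\psi\psi^\top,\qquad Q(Y):=(I-B(Y))^{-1},\qquad R_n(Y):=\tr\Sigma(Y).
\end{align*}
The forecasting mask is $Y^*:=[\theta,1]$. The mirror image of $Y$ is $\overline Y:=1-Y$.
\end{definition}

Orthonormality on $X$ reads $L(I-B)L^\top=I$. Therefore
\begin{align}\label{eq:identities}
\Sigma=LL^\top-I,\qquad Q=L^\top L,\qquad R_n=\tr Q-n .
\end{align}
If a signal is observed on $X$ in unit white noise, the noise in its least-squares fit is $\zeta^\top\phi$ with $\zeta\sim\mathcal N(0,I_n)$. Thus $Q$ is the covariance of the fitted Legendre coefficients, and $\zeta^\top\Sigma\zeta$ is the squared error on $Y$ caused by the noise. Its mean $R_n$ is the continuous counterpart of $V$.

\begin{definition}[Shifted HiPPO matrix]\label{def:A}
For $0\le i,j<n$, let $A_{ij}:=\sqrt{(2i+1)(2j+1)}$ if $i>j$, let $A_{jj}:=j+\frac12$, and let $A_{ij}:=0$ if $i<j$. Then $A+\frac12I$ is the HiPPO-LegS matrix of~\cite{gde20}.
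\end{definition}

\section{Domination}\label{sec:dom}

We grow the observed set until it fills $[0,1]$ and follow its orthonormal polynomials along the way. Section~\ref{sec:dom:tool} bounds the rate at which they change. Section~\ref{sec:dom:main} integrates this bound, and Section~\ref{sec:dom:cons} draws the consequences.

\subsection{Basic Tools}\label{sec:dom:tool}

At a single endpoint of $X$, the value $\phi_j^2$ can be very large. A suitable weighted sum over all endpoints has a sharp bound.

\begin{lemma}[Boundary inequality]\label{lem:boundary}
Let $X$ be a finite union of disjoint intervals $[a_k,b_k]$ of positive length, and choose any $c_k\in[a_k,b_k]$. Let $\nu$ be the measure with mass $c_k-a_k$ at each $a_k$ and mass $b_k-c_k$ at each $b_k$. Then for every $j$,
\begin{align*}
\int\phi_j^2\d\nu\le2j+1 .
\end{align*}
\end{lemma}
\begin{proof}
The points $c_k$ are ordered as the intervals are. Hence there is a bounded nondecreasing function $m$ on $\R$ that equals $c_k$ on $[a_k,b_k]$. We have
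\begin{align*}
\int\phi_j^2\d\nu=\sum_k\int_{a_k}^{b_k}\big((x-c_k)\phi_j^2\big)'\d x=1+2j-2\int_Xm\,\phi_j\phi_j',
\end{align*}
where the second step holds because $x\phi_j'-j\phi_j$ has degree less than $j$.

The zeros $z_1,\dots,z_j$ of $\phi_j$ are real. Each $\phi_j/(x-z_l)$ has degree $j-1$ and so is orthogonal to $\phi_j$ on $X$. Since $\phi_j'=\sum_l\phi_j/(x-z_l)$, we obtain
\[
\int_Xm\,\phi_j\phi_j'=\sum_{l=1}^j\int_X\frac{m(x)-m(z_l)}{x-z_l}\,\phi_j(x)^2\d x\ge0 .\qedhere
\]
\end{proof}

\subsection{Main Theorem I: Domination}\label{sec:dom:main}

\begin{theorem}\label{thm:main_1}
For every order $n$ and every mask $Y$ as in Definition~\ref{def:cont},
\begin{align*}
|L(Y)|\le L(Y^*)=\exp\big(A\log(1/\theta)\big).
\end{align*}
Consequently $|Q(Y)|\le Q(Y^*)$ and $|\Sigma(Y)|\le\Sigma(Y^*)$.
\end{theorem}
\begin{proof}
The matrix $L(Y)$ depends continuously on the moments of $X$, and the bound is continuous in $\theta$. We may therefore assume that $X$ is a finite union of disjoint closed intervals of positive length.

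{\bf Growing the observed set.} Give each component a center. This is $0$ if the component contains $0$, it is $1$ if the component contains $1$, and otherwise it is the midpoint. Dilate every component about its center by the factor $e^t$, until some component of the complement in $[0,1]$ disappears. Then choose centers for the new components by the same rule, and continue.

Each restart reduces the number of gaps, so there are finitely many restarts. We obtain sets $X_t\subset[0,1]$ with $X_0=X$ and $|X_t|=\theta e^t$. At time $T:=\log(1/\theta)$ we have $X_T=[0,1]$. Between restarts, every polynomial $u$ satisfies
\begin{align}\label{eq:growth}
\frac{\mathrm d}{\mathrm dt}\int_{X_t}u=\int u\d\nu_t,
\end{align}
where $\nu_t$ is the measure of Lemma~\ref{lem:boundary} for $X_t$ and the current centers.

{\bf The differential equation.} Let $\phi^t$ be the vector of orthonormal polynomials of $X_t$, and write $\phi^0=L_t\phi^t$. Then $L_0=I$ and $L_T=L(Y)$. The matrix $L_t$ is the Cholesky factor of $\int_{X_t}\phi^0(\phi^0)^\top$, so it is continuous and piecewise smooth. Put $U_t:=L_t^{-1}\dot L_t$, which is lower triangular. Differentiating $L_tL_t^\top$ by Eq.~\eqref{eq:growth} gives
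\begin{align*}
U_t+U_t^\top=\Gamma_t:=\int\phi^t(\phi^t)^\top\d\nu_t .
\end{align*}
The matrix $\Gamma_t$ is positive semidefinite, and $(\Gamma_t)_{jj}\le2j+1$ by Lemma~\ref{lem:boundary}. Hence $|(\Gamma_t)_{ij}|\le\sqrt{(2i+1)(2j+1)}$, which gives $|U_t|\le A$. Iterating $\dot L_t=L_tU_t$, we get
\begin{align*}
|L_T|=\Big|\sum_{k\ge0}\int_{0<t_1<\dots<t_k<T}U_{t_1}\cdots U_{t_k}\Big|\le\sum_{k\ge0}\frac{T^kA^k}{k!}=e^{TA}.
\end{align*}

{\bf The forecasting mask.} For $Y^*$ we have $X_t=[0,s]$ with $s=\theta e^t$. The measure $\nu_t$ is a mass $s$ at the point $s$, and $\phi_j^t(s)=\sqrt{(2j+1)/s}$. So $U_t=A$ for all $t$, and $L(Y^*)=e^{TA}$.

The bounds on $Q$ and $\Sigma$ follow from Eq.~\eqref{eq:identities} and the fact that $\Sigma(Y)$ has a nonnegative diagonal.
\end{proof}

\subsection{Consequences}\label{sec:dom:cons}

For $y\in Y$, let $d(y):=|X\cap(y,1)|$ be the amount of observed time after $y$. Put $\alpha(Y):=\int_Yd(y)\d y$, which vanishes exactly when $Y=Y^*$ up to a null set.

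\begin{corollary}\label{cor:cons}
Among masks of measure $\epsilon$, the forecasting mask maximizes each of the following:
\begin{enumerate}
\item[(a)] the moment $\E[(\zeta^\top\Sigma\zeta)^k]$ for every integer $k\ge1$, and in particular $R_n$;
\item[(b)] the variance $Q_{jj}$ of every fitted Legendre coefficient;
\item[(c)] $\max_{[0,1]}|\phi_i^{(k)}|$ for all $i$ and $k$;
\item[(d)] the Remez constant $\|Q\|=\max_p\int_0^1p^2\big/\int_Xp^2$, where $p\ne0$ has order $n$.
\end{enumerate}
Moreover, $R_n(Y^*)-R_n(Y)$ is nondecreasing in $n$, and
\begin{align}\label{eq:order2}
R_n(Y^*)-R_n(Y)\ge6\epsilon\min\{\alpha(Y),\alpha(\overline Y)\}.
\end{align}
So, up to null sets, only $Y^*$ and its mirror image maximize $R_n$.
\end{corollary}
\begin{proof}
By Wick's formula, the moments in (a) are polynomials in the entries of $\Sigma$ with nonnegative coefficients. Parts (b) and (d) follow from $|Q(Y)|\le Q(Y^*)$. Part (c) follows from $\phi=L\psi$ and the classical bound $|\psi_j^{(k)}|\le\psi_j^{(k)}(1)$ on $[0,1]$. Raising the order from $n$ to $n+1$ adds one diagonal entry to $\Sigma$, and that entry is largest for $Y^*$. This gives the monotonicity.

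It remains to prove Eq.~\eqref{eq:order2} for $n=2$. Write $\alpha:=\alpha(Y)$ and $\overline\alpha:=\alpha(\overline Y)=\epsilon\theta-\alpha$. The barycenter of $X$ is $\mu=\theta/2+\alpha/\theta$, so $(\mu-\frac12)^2=\epsilon^2/4-\alpha\overline\alpha/\theta^2$. Also
\begin{align*}
R_2(Y)+2=\frac1\theta+\frac{1/12+(\mu-1/2)^2}{\int_X(x-\mu)^2\d x}.
\end{align*}
The denominator is at least $\theta^3/12$, with equality for an interval. Hence $R_2(Y^*)-R_2(Y)\ge12\alpha\overline\alpha/\theta^5$. Finally, $\max\{\alpha,\overline\alpha\}\ge\epsilon\theta/2$.
\end{proof}

\begin{remark}\label{rem:majorization}
We have $R_n=\sum_{k\ge1}\tr B^k$, but forecasting does not maximize this series term by term. For $n=2$, the total leverage $\tr B(Y)=\int_Y(1+3(2x-1)^2)\d x$ is strictly larger for $[0,\epsilon/2]\cup[1-\epsilon/2,1]$ than for $Y^*$. So the eigenvalues of $B(Y^*)$ do not weakly majorize those of $B(Y)$, and part (a) cannot be obtained from such a comparison.
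\end{remark}

The worst-case value is explicit. Put $Z(u):=\int_1^{1+u}K(x)\d x$ and $\Lambda:=\|Q(Y^*)\|$.

\begin{lemma}\label{lem:size}
If $Y=[0,\epsilon_1]\cup[1-\epsilon_2,1]$ with $\epsilon_1+\epsilon_2=\epsilon$, then $R_n(Y)=Z(\epsilon_1/\theta)+Z(\epsilon_2/\theta)$. If $\epsilon\le1/2$, then
\begin{align*}
R_n(Y^*)\le2\kappa e^{5\sqrt\kappa}\qquad\text{and}\qquad1\le\Lambda\le e^{7\sqrt\kappa}.
\end{align*}
\end{lemma}
\begin{proof}
The formula follows from $\phi(x)=\theta^{-1/2}\psi((x-\epsilon_1)/\theta)$ and $K(x)=K(1-x)$. For $z\ge1$, Laplace's integral gives $0<\ell_j(z)\le(z+\sqrt{z^2-1})^j$. Hence $K\le n^2\rho^{2n}$ on $[1,1/\theta]$, where $\rho:=(1+\sqrt\epsilon)/(1-\sqrt\epsilon)$. For $\epsilon\le1/2$ we have $\log\rho\le\frac52\sqrt\epsilon$ and $\epsilon/\theta\le2\epsilon$, which bounds $R_n(Y^*)$. Lastly, $\Lambda\le1+R_n(Y^*)$ and $1+2\kappa\le e^{2\sqrt\kappa}$.
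\end{proof}

\section{Exactness}\label{sec:exact}

Approximating sums by integrals would only show that forecasting is nearly the worst mask on the grid. For an exact result, we measure the loss in Theorem~\ref{thm:main_1} and the discretization error by the same distance from $Y^*$. Section~\ref{sec:exact:tool} states the two estimates, and Section~\ref{sec:exact:main} compares them.

\subsection{Basic Tools}\label{sec:exact:tool}

\begin{definition}[Distance from forecasting]\label{def:D}
We set $D_n(Y):=\int_Y\min\{1,n^2d(y)\}\d y$.
\end{definition}

This is the cost of sliding $Y$ to the right end, with displacements truncated at the scale $n^{-2}$.

\begin{lemma}[Stability, informal version of Lemma~\ref{lem:formal:stability}]\label{lem:stability}
If $\epsilon\le1/2$, then
\begin{align*}
R_n(Y^*)-R_n(Y)\ge\frac{c\,\kappa}{(1+\kappa)^3}\,n^2\min\{D_n(Y),D_n(\overline Y)\}.
\end{align*}
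\end{lemma}

To a grid mask $\I_y$ we associate the continuous mask $Y:=\bigcup_{\tau\in\I_y}[\frac{\tau-1}N,\frac\tau N]$. Then $\epsilon=N_y/N$ and $\kappa=n^2N_y/N$. We also put $\delta:=n^2/N=\kappa/N_y$.

\begin{lemma}[Discretization, informal version of Lemma~\ref{lem:formal:disc}]\label{lem:disc}
If $\Lambda\delta^2$ is below a small absolute constant, then $|V(\I_y^*)-R_n(Y^*)|\le C\Lambda^2\delta^2\kappa$ and
\begin{align*}
\big|\big(V(\I_y^*)-V(\I_y)\big)-\big(R_n(Y^*)-R_n(Y)\big)\big|\le C\Lambda^3\delta^2\,n^2D_n(Y).
\end{align*}
\end{lemma}

\subsection{Main Theorem II: Exactness}\label{sec:exact:main}

\begin{theorem}\label{thm:main_2}
There is an absolute constant $c_0>0$ with the following property. Suppose that $N_y\le N_x$ and
\begin{align*}
2\le n\le c_0\sqrt{N/N_y}\,\log(2N_y).
\end{align*}
Then every mask of size $N_y$ satisfies
\begin{align*}
V(\I_y)\le V(\I_y^*)\le3\kappa e^{5\sqrt\kappa}.
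\end{align*}
The first inequality is strict unless $\I_y=\I_y^*$ or $\I_y=[N_y]$.
\end{theorem}
\begin{proof}
Let $\gamma:=\Lambda^3\delta^2(1+\kappa)^3/\kappa$, and take $c_0\le1/24$. We have
\begin{align*}
\gamma\le\frac{\kappa e^{24\sqrt\kappa}}{N_y^2}\le\frac{2c_0^2\log^2(2N_y)}{N_y}\le4c_0^2,
\end{align*}
where the first step uses Lemma~\ref{lem:size} and $1+\kappa\le e^{\sqrt\kappa}$, the second uses $\sqrt\kappa\le c_0\log(2N_y)$, and the third uses $\log^2u\le u$ for $u\ge1$. Since $\Lambda\delta^2\le\Lambda^3\delta^2\le\gamma$, Lemma~\ref{lem:disc} applies when $c_0$ is small.

Reflection preserves $V$, so we may assume $D_n(Y)\le D_n(\overline Y)$. Lemmas~\ref{lem:stability} and~\ref{lem:disc} give
\begin{align*}
V(\I_y^*)-V(\I_y)\ge(c-C\gamma)\,\frac{\kappa}{(1+\kappa)^3}\,n^2D_n(Y).
\end{align*}
For small $c_0$ the factor $c-C\gamma$ is positive, and $D_n(Y)>0$ unless $\I_y=\I_y^*$. The same choice gives $V(\I_y^*)\le R_n(Y^*)+C\gamma\kappa\le3\kappa e^{5\sqrt\kappa}$.
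\end{proof}

By Lemma~\ref{lem:risk}, in this range every mask satisfies
\begin{align*}
\E[\|\wh F(f_x)-f_y\|_2^2]\le vN_y+\eta^2+3\kappa e^{5\sqrt\kappa}(v+\eta^2).
\end{align*}
The term $vN_y$ is the unpredictable noise in the target. When $n^2N_y=O(N)$, the coefficient $3\kappa e^{5\sqrt\kappa}$ is bounded, in contrast with the factor $\exp(O(nN))$ in~\cite[Lemma 6.3]{lsy25}.

\section{Higher Orders}\label{sec:high}

We now allow every order $n\le N_x$. Section~\ref{sec:high:var} introduces the variance of a single forecast, and Section~\ref{sec:high:main} uses it to bound all masks.

\subsection{Forecast Variance}\label{sec:high:var}

The variance of the fitted value at $y\in\I_y$ is $v$ times the squared norm of the corresponding row $W_y$ of $W$. Choosing a basis that is orthonormal on $\I_x$ shows that
\begin{align}\label{eq:christoffel}
\|W_y\|_2^2=\max_p\frac{p(y)^2}{\sum_{x\in\I_x}p(x)^2},
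\end{align}
where $p$ ranges over the nonzero real polynomials of order $n$.

\begin{definition}[Variance of an $r$-step forecast]\label{def:k}
For $r\ge1$, let $k_r:=\max_p\,p(0)^2\big/\sum_{s=r}^{r+N_x-1}p(s)^2$, with $p$ as above. Thus $V(\I_y^*)=k_1+\dots+k_{N_y}$.
\end{definition}

\subsection{Main Theorem III: Higher Orders}\label{sec:high:main}

\begin{theorem}[Informal version of Theorem~\ref{thm:formal:main_3}]\label{thm:main_3}
For every order, every mask and every $y\in\I_y$, we have $\|W_y\|_2^2\le k_{N_y+1}$. Moreover,
\begin{align*}
\frac{\kappa\,e^{2\sqrt\kappa}}{120N_y}\le k_{N_y}\le V(\I_y^*)\le\max_{\I_y}V(\I_y)\le N_y\,k_{N_y+1}.
\end{align*}
\end{theorem}

If $\sqrt\kappa\ge3\log(2N_y)$, the lower bound gives $V(\I_y^*)/N_y\ge\kappa e^{\sqrt\kappa}/30>1$. The average variance of the forecast then exceeds the noise variance, by a factor exponential in $\sqrt\kappa$. So the range of Theorem~\ref{thm:main_2} ends within a constant factor of the order at which forecasting itself becomes unstable.

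\section{Conclusion}\label{sec:conclusion}

In continuous time, forecasting is the hardest imputation problem for the polynomial predictor, entry by entry and at every order. The reason is that an observed set can be grown so that its orthonormal polynomials change no faster than the HiPPO matrix allows. On the grid, forecasting exactly maximizes the noise gain for all orders up to a constant multiple of the instability threshold. Whether it does so for every $n\le N_x$ remains open. For those orders, Theorem~\ref{thm:main_3} loses one step of horizon and a factor of at most $N_y$.

\newpage
\appendix
\section*{Appendix}

\paragraph{Roadmap.} Section~\ref{sec:app:basic} collects estimates for the Legendre basis. Section~\ref{sec:app:missing} proves the statements deferred from Sections~\ref{sec:exact} and~\ref{sec:high}.

\section{Basic Calculation}\label{sec:app:basic}

We use the following classical facts about Legendre polynomials (see~\cite{s75}). With $J:=j(j+1)$,
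\begin{align*}
((1-z^2)\ell_j')'=-J\ell_j,\qquad\ell_j'(1)=J/2,\qquad\ell_j''(1)\le J^2/8,\qquad\int_{-1}^1(\ell_j')^2=J,
\end{align*}
and $|\ell_j^{(k)}|\le\ell_j^{(k)}(1)$ on $[-1,1]$. We also use Markov's inequality: a polynomial $p$ of order $n$ satisfies $\max_{[0,1]}|p'|\le2n^2\max_{[0,1]}|p|$.

\begin{lemma}\label{lem:legendre}
Let $\Psi:=\psi\psi^\top$. Then:
\begin{enumerate}
\item[(a)] $\|\Psi^{(k)}(x)\|_*\le4^kn^{2k+2}$ for $x\in[0,1]$ and $k\ge0$.
\item[(b)] $\|p'\|_{L^2[0,1]}\le n^2\|p\|_{L^2[0,1]}$ for every polynomial $p$ of order $n$.
\item[(c)] $K(1)=n^2$, and $K'(x)\ge K'(1)=n^2(n^2-1)\ge\frac34n^4$ for $x\ge1$.
\item[(d)] $n^2-K(x)\ge\frac{n^2}{100}\min\{1,n^2(1-x)\}$ for $x\in[\frac12,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\bf Proof of (a).} On $[0,1]$ we have $\|\psi\|_2^2\le\sum_{j<n}(2j+1)=n^2$. Applying Markov's inequality to $u^\top\psi$ for unit vectors $u$ gives $\|\psi^{(k)}\|_2\le(2n^2)^kn$. The Leibniz rule finishes the proof.

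{\bf Proof of (b) and (c).} Both $\int_0^1(\psi_j')^2$ and $(\psi_j^2)'(1)$ equal $2J(2j+1)$. These numbers sum to $n^2(n^2-1)$ over $j<n$. Part (b) follows by Cauchy--Schwarz. All derivatives of $K$ at $1$ are nonnegative, which gives (c).

{\bf Proof of (d).} For $j\ge1$, Sonin's function $s:=\ell_j^2+(1-z^2)(\ell_j')^2/J$ satisfies $s(1)=1$ and $s'=2z(\ell_j')^2/J$. On $[1-1/J,1]$ we have $z\ge\frac12$ and $\ell_j'\ge J/4$, so $s'\ge J/16$ there. Thus for $z\in[0,1]$,
\begin{align*}
1-\ell_j(z)^2\ge s(1)-s(z)\ge\tfrac1{16}\min\{1,J(1-z)\}.
\end{align*}
Take $z=2x-1$, multiply by $2j+1$, and sum over $\lfloor n/2\rfloor\le j<n$. For these indices $J\ge n^2/8$, and their weights sum to at least $3n^2/4$. The other indices contribute nonnegatively. This proves (d) with the constant $3/256>1/100$.
\end{proof}

\section{Missing Proofs}\label{sec:app:missing}

Sections~\ref{sec:app:stab} and~\ref{sec:app:disc} prove the two lemmas behind Theorem~\ref{thm:main_2}. Section~\ref{sec:app:high} proves Theorem~\ref{thm:main_3}.

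\subsection{Stability}\label{sec:app:stab}

\begin{lemma}[Formal version of Lemma~\ref{lem:stability}]\label{lem:formal:stability}
Assume the following:
\begin{itemize}
\item $Y$ is a mask as in Definition~\ref{def:cont}, with $\epsilon\le1/2$ and $n\ge2$.
\item $D_n$ is as in Definition~\ref{def:D}.
\end{itemize}
Then $R_n(Y^*)-R_n(Y)\ge c\,\kappa(1+\kappa)^{-3}n^2\min\{D_n(Y),D_n(\overline Y)\}$.
\end{lemma}
\begin{proof}
Let $Y_1:=Y\cap[0,\frac12)$ and $Y_2:=Y\cap[\frac12,1]$ have measures $\epsilon_1$ and $\epsilon_2$. By reflection we may assume $\epsilon_1\le\epsilon_2$. Put $\kappa_0:=10^{-5}$.

{\bf Case 1: $\kappa\le\kappa_0$.} We pass through the mask $Y^\circ:=[0,\epsilon_1]\cup[1-\epsilon_2,1]$. The resolvent identity and Eq.~\eqref{eq:identities} give
\begin{align*}
R_n(Y^\circ)-R_n(Y)=\int_{Y^\circ}h-\int_Yh,\qquad h:=\psi^\top Q(Y)Q(Y^\circ)\psi .
\end{align*}
For both masks, $\|B\|\le\tr B\le\kappa$. Hence $\|Q(Y)Q(Y^\circ)-I\|\le(1-\kappa)^{-2}-1\le3\kappa$. By Lemma~\ref{lem:legendre}(a), on $[0,1]$ we have
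\begin{align*}
|h-K|\le3\kappa n^2,\qquad|h'-K'|\le12\kappa n^4,\qquad|K'|\le4n^4,\qquad|K''|\le16n^6 .
\end{align*}

For $y\in Y_2$, put $y^\circ:=y+d(y)=1-|Y\cap(y,1)|$. This map carries Lebesgue measure on $Y_2$ to Lebesgue measure on $[1-\epsilon_2,1]$. If $1-y\le1/(64n^2)$, then $K'\ge n^4/2$ on $[y,1]$ by Lemma~\ref{lem:legendre}(c), and so
\begin{align*}
h(y^\circ)-h(y)\ge(\tfrac12-12\kappa)\,n^4d(y).
\end{align*}
Otherwise Lemma~\ref{lem:legendre}(d) gives $K(y)\le n^2-n^2/6400$, while $K(y^\circ)\ge n^2-4\kappa n^2$. Then
\begin{align*}
h(y^\circ)-h(y)\ge(\tfrac1{6400}-10\kappa)\,n^2 .
\end{align*}
In both cases $h(y^\circ)-h(y)\ge cn^2\min\{1,n^2d(y)\}$. Since $K$ is symmetric, the same argument shows that sliding $Y_1$ to the left end does not decrease $\int h$. Therefore
\begin{align}\label{eq:stab1}
R_n(Y^\circ)-R_n(Y)\ge cn^2\int_{Y_2}\min\{1,n^2d(y)\}\d y .
\end{align}
Next,
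\begin{align}\label{eq:stab2}
R_n(Y^*)-R_n(Y^\circ)=Z\Big(\frac{\epsilon_1+\epsilon_2}\theta\Big)-Z\Big(\frac{\epsilon_1}\theta\Big)-Z\Big(\frac{\epsilon_2}\theta\Big)\ge\frac34n^4\epsilon_1\epsilon_2\ge\frac38\kappa n^2\epsilon_1,
\end{align}
where the first step is Lemma~\ref{lem:size}, the second uses $Z(0)=0$ and $Z''\ge\frac34n^4$, and the third uses $\epsilon_2\ge\epsilon/2$. The set $Y_1$ contributes at most $\epsilon_1$ to $D_n(Y)$. Adding Eq.~\eqref{eq:stab1} and Eq.~\eqref{eq:stab2}, and using $\kappa\le1$, we get $R_n(Y^*)-R_n(Y)\ge c\kappa n^2D_n(Y)$.

{\bf Case 2: $\kappa>\kappa_0$ and $\epsilon\le\kappa_0/4$.} Let $n_0:=\lfloor\sqrt{\kappa_0/\epsilon}\rfloor$. Then $2\le n_0<n$ and $(n_0/n)^2\ge\kappa_0/(4\kappa)$. We have
\begin{align*}
R_n(Y^*)-R_n(Y)\ge R_{n_0}(Y^*)-R_{n_0}(Y)\ge c\,n_0^4\epsilon\,D_{n_0}(Y)\ge c\,(n_0/n)^6\kappa n^2D_n(Y),
\end{align*}
where the first step is the monotonicity in Corollary~\ref{cor:cons}, the second is Case 1 at order $n_0$, and the third uses $D_{n_0}\ge(n_0/n)^2D_n$. Since $(n_0/n)^6\ge c\kappa^{-3}$, the claim follows.

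{\bf Case 3: $\epsilon>\kappa_0/4$.} Combine Eq.~\eqref{eq:order2} with $D_n\le n^2\alpha$ and $\epsilon/n^2=\epsilon^3\kappa^{-3}\cdot\kappa n^2$.
\end{proof}

\subsection{Discretization}\label{sec:app:disc}

\begin{lemma}[Formal version of Lemma~\ref{lem:disc}]\label{lem:formal:disc}
Assume the following:
\begin{itemize}
\item $\I_y$ is a mask as in Definition~\ref{def:V}, and $Y=\bigcup_{\tau\in\I_y}[\frac{\tau-1}N,\frac\tau N]$.
\item $\delta=n^2/N$ and $\Lambda=\|Q(Y^*)\|$ satisfy $\Lambda\delta^2\le c_1$, for a sufficiently small absolute constant $c_1$.
\end{itemize}
Then $|V(\I_y^*)-R_n(Y^*)|\le C\Lambda^2\delta^2\kappa$ and
\begin{align*}
\big|\big(V(\I_y^*)-V(\I_y)\big)-\big(R_n(Y^*)-R_n(Y)\big)\big|\le C\Lambda^3\delta^2n^2D_n(Y).
\end{align*}
\end{lemma}
\begin{proof}
{\bf Gram matrices.} Let $x_\tau:=(\tau-\frac12)/N$. On an interval $S$ of length $1/N$ with midpoint $x$, Taylor's formula gives, in any norm,
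\begin{align}\label{eq:midpoint}
\Big\|\frac{u(x)}N-\int_Su\Big\|\le\frac1{8N^2}\int_S\|u''\| .
\end{align}
If $p$ has order $n$ and $\int_0^1p^2=1$, then $\int_0^1|(p^2)''|\le4n^4$ by Lemma~\ref{lem:legendre}(b). For $x\in[x_1,x_N]$, put $\beta(x):=\int_{x-1/(2N)}^{x+1/(2N)}\Psi$. Applying Eq.~\eqref{eq:midpoint} to $p^2$ shows that for every $\I\subset[N]$,
\begin{align}\label{eq:gram}
\Big\|\sum_{\tau\in\I}\big(\Psi(x_\tau)/N-\beta(x_\tau)\big)\Big\|\le\delta^2/2 .
\end{align}
In particular, $H:=\frac1N\sum_{\tau\in[N]}\Psi(x_\tau)$ satisfies $\|H-I\|\le\delta^2/2$, and so $\|H^{-1/2}-I\|\le C\delta^2$.

Take the rows of $P$ to be $N^{-1/2}\psi(x_\tau)^\top H^{-1/2}$, so that $P^\top P=I$. Put
\begin{align*}
\wh\beta(x):=H^{-1/2}\Psi(x)H^{-1/2}/N,\qquad\wh B(\I_y):=\sum_{\tau\in\I_y}\wh\beta(x_\tau).
\end{align*}
Then $V=\tr[\wh B(I-\wh B)^{-1}]=\tr(I-\wh B)^{-1}-n$. By Eq.~\eqref{eq:gram}, every mask satisfies $\|\wh B(\I_y)-B(Y)\|\le C\delta^2$.

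{\bf Sliding the mask.} Let $e:=\wh\beta-\beta$. Apply Eq.~\eqref{eq:midpoint} to $\Psi$ and $\Psi'$, and use Lemma~\ref{lem:legendre}(a) together with the bound on $H^{-1/2}-I$. For $k=0,1$ this gives
\begin{align}\label{eq:local}
\|\beta^{(k)}(x)\|_*\le C\delta n^{2k},\qquad\|e^{(k)}(x)\|_*\le C\delta^3n^{2k}.
\end{align}
Let $d_\tau$ be the number of observed indices after $\tau$. The map $\tau\mapsto\tau+d_\tau$ is a bijection from $\I_y$ to $\I_y^*$. By Eq.~\eqref{eq:local}, this move changes $\beta(x_\tau)$ by at most $C\delta\min\{1,\delta d_\tau\}$ in trace norm, and it changes $e(x_\tau)$ by at most $C\delta^3\min\{1,\delta d_\tau\}$. Also $\sum_{\tau\in\I_y}\min\{1,\delta d_\tau\}=ND_n(Y)$. Therefore $\Delta:=B(Y^*)-B(Y)$ and $\wh\Delta:=\wh B(\I_y^*)-\wh B(\I_y)$ satisfy
\begin{align}\label{eq:Delta}
\|\Delta\|_*\le Cn^2D_n(Y),\qquad\|\wh\Delta-\Delta\|_*\le C\delta^2n^2D_n(Y).
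\end{align}

{\bf Comparing the traces.} For $t\in[0,1]$, let
\begin{align*}
Q_t:=(I-B(Y)-t\Delta)^{-1},\qquad\wh Q_t:=(I-\wh B(\I_y)-t\wh\Delta)^{-1}.
\end{align*}
By Corollary~\ref{cor:cons}(d), all eigenvalues of $I-B(Y)$ and $I-B(Y^*)$ are at least $1/\Lambda$. The same holds for their convex combinations, so $\|Q_t\|\le\Lambda$. The two matrices being inverted differ by at most $C\delta^2$ in norm. For small $c_1$ it follows that
\begin{align*}
\|\wh Q_t\|\le2\Lambda,\qquad\|\wh Q_t-Q_t\|\le C\Lambda^2\delta^2,\qquad\|\wh Q_t^2-Q_t^2\|\le C\Lambda^3\delta^2 .
\end{align*}
Differentiating $\tr\wh Q_t-\tr Q_t$, we obtain
\begin{align*}
\big(V(\I_y^*)-V(\I_y)\big)-\big(R_n(Y^*)-R_n(Y)\big)=\int_0^1\Big(\tr[(\wh Q_t^2-Q_t^2)\Delta]+\tr[\wh Q_t^2(\wh\Delta-\Delta)]\Big)\d t .
\end{align*}
Eq.~\eqref{eq:Delta} bounds this in absolute value by $C\Lambda^3\delta^2n^2D_n(Y)$. Finally, the resolvent identity and Eq.~\eqref{eq:local} give
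\[
|V(\I_y^*)-R_n(Y^*)|\le2\Lambda^2\sum_{\tau\in\I_y^*}\|e(x_\tau)\|_*\le C\Lambda^2N_y\delta^3=C\Lambda^2\delta^2\kappa .\qedhere
\]
\end{proof}

\subsection{Higher Orders}\label{sec:app:high}

\begin{theorem}[Formal version of Theorem~\ref{thm:main_3}]\label{thm:formal:main_3}
Assume the following:
\begin{itemize}
\item $\I_y$ and $W$ are as in Definition~\ref{def:V}, and $\kappa=n^2N_y/N$.
\item $k_r$ is as in Definition~\ref{def:k}.
\end{itemize}
Then $\|W_y\|_2^2\le k_{N_y+1}$ for every $y\in\I_y$, and hence $V(\I_y)\le N_yk_{N_y+1}$. Moreover, $V(\I_y^*)\ge k_{N_y}\ge\kappa e^{2\sqrt\kappa}/(120N_y)$.
\end{theorem}
\begin{proof}
{\bf Proof of the upper bound.} Translate and reflect so that $y=0$ and the window consists of the integers in $[-a,b]$, where $a\ge b\ge0$ and $a+b=N-1$. Let $p(x)=\prod_l(1-x/z_l)$ have order $n$. By Eq.~\eqref{eq:christoffel}, it suffices to find a real polynomial $q$ of order $n$ with
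\begin{align}\label{eq:goal}
q(0)=1,\qquad\sum_{s=N_y+1}^Nq(s)^2\le\sum_{x\in\I_x}p(x)^2 .
\end{align}
Replacing each $1/z_l$ by its real part does not increase $|p|$ on $\R$. Replacing a real zero with $|z_l|<1$ by its sign does not increase $|p|$ at nonzero integers. So we may assume that all zeros are real and $|z_l|\ge1$.

We first fold the window about $0$. Define
\begin{align*}
\sigma(x):=2x\quad(x>0),\qquad\sigma(x):=|x|+1+\min\{|x|,b\}\quad(x<0).
\end{align*}
This maps the nonzero integers of the window bijectively onto $\{2,\dots,N\}$. We claim that for each such integer $x$ and each real $z$ with $|z|\ge1$,
\begin{align}\label{eq:fold}
|1-\sigma(x)/\sigma(z)|\le|1-x/z| .
\end{align}
On each half-line, $\sigma(x)$ increases with $|x|$ and $\sigma(x)/|x|$ does not increase with $|x|$. So if $x$ and $z$ have the same sign, then $\sigma(x)/\sigma(z)$ lies between $1$ and $x/z$, which gives Eq.~\eqref{eq:fold}. For opposite signs it suffices to show $\sigma(x)/\sigma(z)\le2+|x/z|$. If $x<0<z$, this follows from $\sigma(x)\le2|x|+1$ and $z\ge1$. If $z<0<x$, it follows from $\sigma(z)\ge2\min\{|z|,b\}$ and $x\le b$.

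Next we close the gaps. Let $s_1<\dots<s_{N_x}$ be the elements of $\sigma(\I_x)$, and put $\chi(s_i):=N_y+i$. Since $s_i\le N_y+i$, we have
\begin{align*}
1<\frac{\chi(s_{i+1})}{\chi(s_i)}\le1+\frac1{s_i}\le\frac{s_{i+1}}{s_i}.
\end{align*}
Extend $\log\chi$ piecewise linearly as a function of $\log s$, with slope $1$ outside $[s_1,s_{N_x}]$. All slopes lie in $(0,1]$, so $\chi(s)/\chi(s')$ lies between $1$ and $s/s'$ for all $s,s'>0$. Now let
\begin{align*}
q(s):=\prod_l\Big(1-\frac s{\chi(\sigma(z_l))}\Big).
\end{align*}
Comparing factors and using Eq.~\eqref{eq:fold}, we get $|q(\chi(\sigma(x)))|\le|p(x)|$ for every $x\in\I_x$. This proves Eq.~\eqref{eq:goal}.

{\bf Proof of the lower bound.} Let $n':=\lceil n/2\rceil$, and let $k_r'$ be the quantity of Definition~\ref{def:k} at order $n'$. It is the sum of squares of the orthonormal polynomials of $N_x$ consecutive integers, evaluated $r$ steps outside them. Their zeros lie in the convex hull of these integers, so $k'_{N_y}\ge k_1'$.

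The monic orthogonal polynomial of degree $j$ on $m$ consecutive integers has squared norm
\begin{align*}
h_j(m)=\frac{(j!)^4}{(2j)!\,(2j+1)!}\prod_{l=-j}^j(m+l),
\end{align*}
see~\cite[Section 2.8]{s75}. The Gram determinant of the monomials is $\prod_{j<n'}h_j(m)$. For $m=N_x$, adding the next integer multiplies this determinant by $1+k_1'$. Hence
\begin{align*}
1+k_1'=\prod_{j<n'}\frac{h_j(N_x+1)}{h_j(N_x)}=\prod_{j<n'}\Big(1+\frac{2j+1}{N_x-j}\Big)\ge1+\frac{n^2}{4N}.
\end{align*}

Multiply a maximizer for $k'_{N_y}$ by the Chebyshev polynomial of degree $\lfloor n/2\rfloor$ for the interval $[N_y,N]$. The product has order $n$. The Chebyshev factor has modulus at most $1$ on this interval. At $0$ its modulus is at least $\frac12\rho^{\lfloor n/2\rfloor}$, where $\epsilon=N_y/N$ and $\rho=(1+\sqrt\epsilon)/(1-\sqrt\epsilon)\ge e^{2\sqrt\epsilon}$. Therefore
\[
k_{N_y}\ge\frac{n^2}{16N}\,e^{2(n-1)\sqrt\epsilon}\ge\frac{\kappa}{16N_y}\,e^{2\sqrt\kappa-2}\ge\frac{\kappa\,e^{2\sqrt\kappa}}{120N_y}.\qedhere
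\]
\end{proof}

\end{document}
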